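# Trading Relay Buffer for Channel Forecasts in Two-hop Half-duplex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex relay with an unlimited buffer gains no throughput from knowing future channel states. We determine what it gains when the buffer is finite. We consider a two-hop system with i.i.d. on/off links, fixed link rates, a relay buffer of $N$ packets and a forecast of the next $w$ slots. We study the throughput lost relative to an unlimited buffer. If one hop alone is the bottleneck, forecasts reduce this loss by at most a constant factor. Otherwise, we show that with exact forecasts the minimum loss is of order $e^{-\gamma N}\rho^w+e^{-\kappa N}$, uniformly in $N$ and $w$, with explicit $\gamma,\rho,\kappa$. Each forecast slot therefore replaces a fixed amount of buffer, up to a sharp saturation point, and an explicit moving threshold attains this order. In the same regime, with memoryless forecast noise, the exchange rate for short windows is proportional to a Rényi divergence. We obtain the loss exponent for every ratio $w/N$, and show that noise with full support keeps it below that of exact knowledge of the whole future. For the symmetric case with exact forecasts, we give an exactly optimal policy in closed form.

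## I. Introduction

Relays extend the coverage of wireless networks, and a buffer allows a half-duplex relay to use whichever hop is connected. Memory is one protection against channel fluctuations. Channel prediction is another. A designer who can pay for either needs to know the rate at which one replaces the other.

Consider the two-hop system of Zhou, Cui and Tao [1], in which a backlogged source (S) reaches a destination (D) through a half-duplex relay (R) with a finite buffer. The scheduler faces a real decision only when both links are connected. Receiving may leave too little room for later S-R opportunities, while forwarding may leave too few packets for later R-D opportunities. Reference [1] proves that a queue threshold is optimal, computes it, and gives it in closed form for the symmetric case. This threshold is a hedge against two opposite futures, which suggests a question: *how many packets of relay buffer is one slot of channel forecast worth?*

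For unlimited buffers, optimal link selection is known for adaptive rates [2] and for fixed rates [3]. It is observed in [2, Remark 3] that future channel states are unnecessary there, because they could only help with buffer management. Link selection with outdated channel information is studied in [4]. However, these works do not quantify the value of future information when buffer management matters.

Future information has been studied in other queueing systems. Spencer, Sudan and Xu [5] and Xu [6] determine the order of lookahead that keeps delay bounded in heavy-traffic admission control. Bray [7] does the same for the cost in a loss network, and Huang et al. [8] study the pre-service of predicted arrivals. Closest in form to our result is the linear tradeoff between inventory and delivery lead time of Glasserman and Wang [9]. However, that tradeoff concerns a single risk, namely shortage. At a half-duplex relay, a decision that reduces one risk increases the other.

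Dynamic programming applies in principle. With an exact forecast of $w$ slots, however, it has $(N+1)4^{w+1}$ states, and it does not reveal the joint dependence on $N$ and $w$.

To our knowledge, this dependence has not been determined before. We first bound the control problem by a static estimation problem (Theorem 1). When neither hop alone is the bottleneck, we then find the loss up to constant factors for exact forecasts (Theorem 2). In the same regime, we find the order of the loss for short noisy forecasts and its exponent for longer ones (Theorem 3). Finally, we extend the closed-form policy of [1] for the symmetric case to exact forecasts of any length (Theorem 4). For $w=0$ the exponent follows from classical ruin estimates, so the contribution is the dependence on the forecast.

*Notations:* $[x]^+=\max\{x,0\}$ and $\bar p=1-p$. The positive constants $c$ and $C$ may change from line to line. They depend on the link rates and on the joint law of channel and forecast, but never on $N$, $w$, the time horizon or the policy. We write $x\asymp y$ if $cy\le x\le Cy$. Relative entropy is denoted by $\mathsf D(\cdot\|\cdot)$.

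## II. System Model

### A. Physical Layer Model

In slot $t=1,2,\dots$, the channel state $\mathbf G_t=(G_{s,t},G_{r,t})\in\{0,1\}^2$ indicates whether the S-R and R-D links are connected. When connected, they carry up to $R_s$ and $R_r$ packets, respectively, where $R_s$ and $R_r$ are positive integers. Let $K=R_s+R_r$. We call a slot with $\mathbf G_t=(1,1)$ a *conflict slot*. A forecast $Y_t$ of $\mathbf G_t$ is announced $w\ge0$ slots in advance.

*Assumption 1 (Channel and Forecast Model):* The pairs $(\mathbf G_t,Y_t)$ are i.i.d. with law $P$. The variables $G_{s,t}$ and $G_{r,t}$ are independent, with means $p_s,p_r\in(0,1)$. The forecast takes finitely many values, each with positive probability.

The forecast is *exact* if $Y_t=\mathbf G_t$. The model of [1] is the case $w=0$.

### B. Queueing Model

The source always has packets, and there is no S-D link. The relay stores at most $N\ge K$ packets. Its queue length at the start of slot $t$ is $Q_t$, and $Q_1$ is fixed arbitrarily. A transmission is limited by the free space or by the packets available at R, so no packet is dropped.

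## III. Problem Formulation

### A. Control Policy

**Definition 1 (Policy with Forecasts).** Let $\mathcal F_t$ be generated by $\mathbf G_1,\dots,\mathbf G_t$, by $Y_1,\dots,Y_{t+w}$, and by independent private randomness. In slot $t$, a policy $\Omega$ uses $\mathcal F_t$ to select at most one connected link and a feasible rate.

As in [1, Theorem 1], we may assume that a connected link is selected whenever there is one, at the largest feasible rate. To see this, let $x$ and $y$ be the total numbers of packets that have entered and left R, counting $Q_1$ in $x$. An S-R transmission raises $x$ to at most $\min\{x+R_s,y+N\}$. An R-D transmission raises $y$ to at most $\min\{y+R_r,x\}$. Both bounds are nondecreasing in $(x,y)$, so raising rates and filling idle slots never reduces either total.

Define the nominal queue increments under S-R priority and under R-D priority:
$$X^s_t=R_sG_{s,t}-R_r(1-G_{s,t})G_{r,t},\qquad X^r_t=X^s_t-KG_{s,t}G_{r,t}.$$
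Let $\mu_s$ and $\mu_r$ be their means. A policy chooses $X_t\in\{X_t^s,X_t^r\}$, and
$$Q_{t+1}=\Pi(Q_t+X_t),\qquad U_t=[-Q_t-X_t]^+,\qquad O_t=[Q_t+X_t-N]^+,$$
where $\Pi$ is the projection onto $[0,N]$. The *underflow* $U_t$ and the *overflow* $O_t$ are the unused capacity of the selected link.

We often use *mirror symmetry*. Exchanging the two links and replacing $Q_t$ by $N-Q_t$ gives a system of the same form, with underflow and overflow exchanged.

### B. Loss Formulation

Let $\bar R^\Omega$ be the $\liminf$ of the expected average number of packets delivered per slot. The benchmark is the throughput with an unlimited buffer (see [3]),
$$\bar R_\infty=\min\Big\{p_sR_s,\ p_rR_r,\ \frac{R_sR_r}{K}(1-\bar p_s\bar p_r)\Big\}.\tag{1}$$

**Problem 1 (Throughput Loss Minimization).** Find $\Delta(N,w)=\inf_\Omega\Delta^\Omega$, where $\Delta^\Omega=\bar R_\infty-\bar R^\Omega$.

A policy is *clairvoyant* if it may use the whole channel sequence. The first two terms in (1) exceed the third by $R_s\mu_s/K$ and $-R_r\mu_r/K$, respectively. Hence one hop alone is the bottleneck if $\mu_s\le0$ or $\mu_r\ge0$. Forecasts then have little value.

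**Lemma 1 (Single Bottleneck).** If $\mu_s\le0$, the loss of S-R priority is at most $K/R_s$ times the loss of any clairvoyant policy. If $\mu_r\ge0$, the same holds for R-D priority with the factor $K/R_r$.

*Proof:* See Appendix A.

The rest of the paper treats the remaining regime.

*Assumption 2 (No Single Bottleneck):* $\mu_r<0<\mu_s$.

## IV. Structure of Near-Optimal Policies

In this section, we charge each unit of underflow or overflow to the slot in which it becomes unavoidable. We then use these charges to compare Problem 1 with a static problem.

### A. Loss Accounting

For $k\in\{s,r\}$, let $S^k_{t,h}=\sum_{j=1}^hX^k_{t+j}$, and define
$$A_t=\sup_{h\ge0}\,(-S^s_{t,h}),\qquad B_t=\sup_{h\ge0}S^r_{t,h}.$$
We omit the index $t$ when $t=0$. If fewer than $A_t$ packets remain after slot $t$, a later underflow is unavoidable. If fewer than $B_t$ places are free, a later overflow is unavoidable.

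Let $\alpha$ and $\beta$ be the unique positive solutions of
$$\mathbb E[e^{-\alpha X^s}]=1,\qquad \mathbb E[e^{\beta X^r}]=1.$$
The classical Lundberg bounds [10] state that, for every integer $q$,
$$c\min\{1,e^{-\alpha q}\}\le\Pr[A>q]\le e^{-\alpha q},\qquad c\min\{1,e^{-\beta q}\}\le\Pr[B>q]\le e^{-\beta q}.\tag{2}$$
They follow by stopping the martingales $e^{-\alpha S^s_h}$ and $e^{\beta S^r_h}$ at the first crossing, where the overshoot is at most $K$.

**Lemma 2 (Loss Accounting).** Every policy, including a clairvoyant one, satisfies
$$\Delta^\Omega=\limsup_{T\to\infty}\frac1{KT}\sum_{t=1}^T\mathbb E[R_sU_t+R_rO_t].\tag{3}$$
Moreover, there are charges $u_t,o_t\in\{0,\dots,K\}$ with the following properties.

1. For all $T$, $\big|\sum_{t\le T}\mathbb E[u_t-U_t]\big|\le C$ and $\big|\sum_{t\le T}\mathbb E[o_t-O_t]\big|\le C$.
2. If R-D is selected in a conflict slot, then $u_t>0$ exactly when $A_t>Q_t-R_r$. In any other slot, $u_t>0$ exactly when $O_t>0$ and $A_t>N$.
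3. If S-R is selected in a conflict slot, then $o_t>0$ exactly when $B_t>N-Q_t-R_s$. In any other slot, $o_t>0$ exactly when $U_t>0$ and $B_t>N$.

*Proof:* See Appendix B.

Charging a shortage to the decision that forces it is an idea of Levi, Roundy, Shmoys and Truong [11] for capacitated inventory control. Lemma 2 is a version for two boundaries.

### B. Static Problem

Suppose that the queue length could be set freely after seeing $\mathbf Y=(Y_1,\dots,Y_w)$.

**Problem 2 (Static Placement).** For an integer $M\ge1$, find
$$\varepsilon(M,w)=\min_\theta\,\Pr\big[\theta(\mathbf Y)<A\ \text{ or }\ \theta(\mathbf Y)>M-B\big],\tag{4}$$
where $\theta$ ranges over integer-valued functions.

Each such $\theta$ defines a *moving-threshold policy*. In a conflict slot, this policy selects S-R if and only if
$$Q_t<R_r+\theta(Y_{t+1},\dots,Y_{t+w}).\tag{5}$$

**Theorem 1 (Relationship between Problems 1 and 2).** Under Assumptions 1 and 2, the loss of policy (5) is at most $K$ times the error probability of $\theta$ in (4) with $M=N-K+1$. Furthermore,
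$$\frac cN\,\varepsilon(N,w)\le\Delta(N,w)\le K\,\varepsilon(N-K+1,w).$$

*Proof:* See Appendix C.

**Remark 1 (Interpretation of Theorem 1).** The real queue can be steered only in conflict slots, and it may lag far behind the moving threshold. The upper bound shows that this lag costs at most a constant factor and $K-1$ packets of buffer.

## V. Solution for General Case

In this section, we first define the exchange rate and prove a converse without the factor $1/N$ of Theorem 1. We then treat exact and noisy forecasts.

### A. Exchange Rate

Let
$$\lambda=\frac{\beta}{\alpha+\beta},\qquad\gamma=\frac{\alpha\beta}{\alpha+\beta},\qquad\kappa=\min\{\alpha,\beta\},\qquad\tau_0=\frac{\lambda(1-\lambda)}K.$$
Note that $\gamma=\lambda\alpha=(1-\lambda)\beta<\kappa$. Define
$$\phi_s(y)=\mathbb E[e^{-\alpha X^s}\mid Y=y],\qquad\phi_r(y)=\mathbb E[e^{\beta X^r}\mid Y=y],$$
$$\xi=\ln(\phi_r/\phi_s),\qquad\psi=\phi_s^\lambda\phi_r^{1-\lambda},\qquad\rho=\mathbb E[\psi(Y)].$$
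Hölder's inequality gives $\rho\le1$. The *exchange rate* is $\chi=\gamma^{-1}\ln(1/\rho)$ packets per slot.

**Lemma 3 (Converse).** Under Assumptions 1 and 2, $\Delta(N,w)\ge c\,e^{-\gamma N}\rho^w$ in each of the following cases:

1. the forecast is exact and $e^{-\gamma N}\rho^w\ge e^{-\kappa N}$;
2. the forecast is arbitrary and $w\le\tau_0N$.

*Proof:* See Appendix D.

Our policies are built on the following threshold, with $M=N-K+1$:
$$\theta^0(\mathbf Y)=\Big\lfloor\lambda M-\frac1{\alpha+\beta}\sum_{j=1}^w\xi(Y_j)\Big\rfloor.\tag{6}$$

### B. Exact Forecasts

For an exact forecast, $\xi=\alpha X^s+\beta X^r$ and $\psi=e^{-\gamma KG_sG_r}$. We clip (6) according to the demands visible in the window:
$$\theta^1=\max\{d_s,\min\{\theta^0,M-d_r\}\},\qquad d_s=\max_{0\le h\le w}(-S^s_h),\quad d_r=\max_{0\le h\le w}S^r_h.\tag{7}$$

**Theorem 2 (Buffer–Forecast Tradeoff).** Under Assumptions 1 and 2, with exact forecasts,
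$$\Delta(N,w)\asymp e^{-\gamma N}\rho^w+e^{-\kappa N},\qquad\rho=1-p_sp_r\big(1-e^{-\gamma K}\big),$$
uniformly over $N\ge K$ and $w\ge0$. Policy (5) with $\theta=\theta^1$ attains this order. The minimum clairvoyant loss is of order $e^{-\kappa N}$.

*Proof:* See Appendix E.

**Remark 2 (Interpretation of Theorem 2).** Up to constant factors in the loss, the relay behaves like a relay without forecasts whose buffer has size
$$\min\{N+\chi w,\ (\kappa/\gamma)N\}.$$
The factor $\kappa/\gamma$ lies in $(1,2]$, and it equals $2$ exactly when $\alpha=\beta$. The loss is within a constant factor of the clairvoyant loss if and only if
$$w\ge\frac{(\kappa-\gamma)N}{\ln(1/\rho)}-O(1).$$

**Remark 3 (Computational Complexity).** Threshold (7) requires only running sums and two sliding-window maxima. It can be updated with $O(1)$ amortized operations per slot and $O(w)$ storage.

### C. Noisy Forecasts

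For long noisy forecasts, the loss is governed by two futures that look alike but cannot be served by the same queue length.

**Definition 2 (Confusable Pair).** For $k\in\{s,r\}$, let $v\mapsto\nu_v^k$ be a step function on $[0,\infty)$ with finitely many steps. Its values are laws on the support of $P$, and it equals $P$ for large $v$. The pair is *$\tau$-confusable* if:

1. $\nu^s_v$ and $\nu^r_v$ have the same $Y$-marginal for $v<\tau$;
2. for some $x_s,x_r\ge0$,
$$\int_0^{x_r}\mathbb E_{\nu^r_v}[X^r]\,dv-\int_0^{x_s}\mathbb E_{\nu^s_v}[X^s]\,dv\ge1.$$

The cost of the pair is $\max_k\int_0^\infty\mathsf D(\nu_v^k\|P)\,dv$. Let $\mathcal E(\tau)$ be the infimum of the cost over $\tau$-confusable pairs.

**Theorem 3 (Value of Noisy Forecasts).** Let Assumptions 1 and 2 hold.

(i) For $w\le\tau_0N$, we have $\Delta(N,w)\asymp e^{-\gamma N}\rho^w$. Policy (5) with $\theta=\theta^0$ attains this order.

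(ii) For every $\tau\ge0$,
$$\lim_{N\to\infty}-\frac1N\ln\Delta(N,\lceil\tau N\rceil)=\mathcal E(\tau).$$

(iii) If every pair $(\mathbf g,y)$ has positive probability, then $\Delta(N,w)\ge e^{-(\kappa-c)N}$ for all large $N$, uniformly in $w$.

*Proof:* See Appendix F.

**Remark 4 (Interpretation of Theorem 3).** Let $P_k(y)=\Pr[Y=y]\,\phi_k(y)$. These are the laws of the forecast under the exponential tilts that lead to underflow ($k=s$) and to overflow ($k=r$). Threshold (6) is an affine function of their log-likelihood ratio, rounded down. Moreover,
$$\chi=\frac1\beta\,\mathsf D_\lambda(P_s\|P_r),\qquad\mathsf D_\lambda(P_s\|P_r)=\frac1{\lambda-1}\ln\sum_yP_s(y)^\lambda P_r(y)^{1-\lambda},$$
where $\mathsf D_\lambda$ is the Rényi divergence. A short forecast is therefore valuable to the extent that it distinguishes a coming underflow from a coming overflow.

## VI. Optimal Solution for Special Case

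In this section, we solve Problem 1 exactly for the symmetric case of [1], in which $R_s=R_r=R$, $N=nR$ and $p_s=p_r=p$. We take $Q_1$ to be a multiple of $R$. Assumption 2 holds, and $e^{-\alpha R}=e^{-\beta R}=\bar p$. For exact forecasts, Theorem 2 becomes
$$\Delta(nR,w)\asymp\bar p^{\,n/2}(1-p^3)^w+\bar p^{\,n}.\tag{8}$$

**Theorem 4 (Optimal Policy for Symmetric Case).** Consider the symmetric case with exact forecasts. In a conflict slot $t$, let $h$ be the first $j\in\{0,\dots,w\}$ such that
$$Q_t-R+S^r_{t,j}<0\quad\text{or}\quad Q_t+R+S^s_{t,j}>N,$$
and let $h=w$ if there is no such $j$. Select S-R if and only if
$$Q_t+R\sum_{j=1}^{h}(G_{s,t+j}-G_{r,t+j})\le\frac N2.\tag{9}$$
This policy minimizes $\sum_{t\le T}\mathbb E[U_t+O_t]$ for every $T$. In particular, it is optimal for Problem 1.

*Proof:* See Appendix G.

**Remark 5 (Interpretation of Theorem 4).** The scheduler reads the forecast until some schedule could cross a boundary. It then applies the half-full rule to the queue length plus the forced net inflow up to that slot. For $w=0$, this is the threshold of [1, Lemma 5]. First-passage rules along hypothetical trajectories also appear in admission control [5], [7].

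## VII. Numerical Results and Discussion

We evaluate the formulas for $R_s=R_r=1$ and $p_s=p_r=1/2$. On the channel states $(0,0),(0,1),(1,0),(1,1)$, the two tilted laws are $(\frac14,\frac12,\frac18,\frac18)$ and $(\frac14,\frac18,\frac12,\frac18)$. Table I lists the resulting exchange rates.

**Table I.** Buffer replaced by one forecast slot. The last three rows are guaranteed by Theorem 3(i) for $w\le N/8$.

| Forecast | $\rho$ | $\chi$ (packets/slot) |
|---|---|---|
| Both links, exact | 0.875 | 0.385 |
| Both links, each bit independently wrong with probability 0.1 | 0.916 | 0.252 |
| One link only, exact | 0.926 | 0.223 |
| Positions of conflict slots only | 1 | 0 |

By (8), the loss with exact forecasts is of order $2^{-N/2}(7/8)^w+2^{-N}$. A window of about $2.6N$ slots doubles the effective buffer, and longer windows gain only a constant factor. For short windows, a bit error probability of 0.1 removes about a third of the value of the forecast.

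## VIII. Conclusion

We have determined how channel forecasts substitute for memory at a half-duplex relay with i.i.d. on/off links. When neither hop alone is the bottleneck, exact forecasts replace buffer at a constant rate and can at most double the effective buffer. In that regime, short noisy forecasts replace buffer at a rate given by a Rényi divergence. Our policy is exactly optimal only in the symmetric case with exact forecasts, and for long noisy forecasts we have determined only the exponent of the loss.

## Appendix A: Proof of Lemma 1

Let hats denote quantities under S-R priority, with $\hat Q_1=Q_1$. By induction, every policy satisfies
$$Q_t\le\hat Q_t\quad\text{and}\quad Q_t+X_t\le\hat Q_t+X^s_t.\tag{10}$$
Let $J_t$ indicate that the policy selects R-D in a conflict slot. Since $Q_{t+1}+O_t=[Q_t+X_t]^+$, (10) gives
$$\hat Q_{t+1}+\hat O_t-Q_{t+1}-O_t\le\hat Q_t-Q_t+KJ_t.$$
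Summing over $t$, we obtain
$$\sum_{t\le T}\hat O_t\le\sum_{t\le T}(O_t+KJ_t)\le\frac K{R_s}\sum_{t\le T}(O_t+R_sJ_t).$$

The relay admits $R_sG_{s,t}-R_sJ_t-O_t$ packets in slot $t$. Total admissions and total deliveries differ by at most $N$. If $\mu_s\le0$, then $\bar R_\infty=p_sR_s$, so the loss is the upper limit of the time average of $\mathbb E[O_t+R_sJ_t]$. This proves the first claim. The second is its mirror image. ∎

## Appendix B: Proof of Lemma 2

Let $y_t$ be the number of packets delivered in slot $t$. Checking S-R, R-D and idle slots separately gives
$$y_t+\frac{R_r}K(Q_{t+1}-Q_t)=\frac{R_sR_r}K\mathbf 1\{\mathbf G_t\ne(0,0)\}-\frac{R_sU_t+R_rO_t}K.$$
Under Assumption 2, $\bar R_\infty$ is the third term in (1). Averaging over time proves (3).

Let $\Phi_t=[A_{t-1}-Q_t]^+$ and $u_t=U_t+\Phi_{t+1}-\Phi_t$. Property 1 for $u_t$ holds because $0\le\mathbb E[\Phi_t]\le\mathbb E[A]<\infty$.

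Put $z=Q_t+X_t$. Since $A_{t-1}=[A_t-X_t^s]^+$ and $Q_t\ge0$, we have $\Phi_t=[A_t-Q_t-X_t^s]^+$. Also, $U_t+\Phi_{t+1}=[A_t-\min\{z,N\}]^+$. There are two cases.

- If R-D is selected in a conflict slot, then $z=Q_t-R_r$ and $Q_t+X_t^s=z+K$. Hence $u_t=\min\{K,[A_t-z]^+\}$.
- Otherwise $z=Q_t+X_t^s$. Hence $u_t=\min\{O_t,[A_t-N]^+\}$.

This proves Property 2 and $0\le u_t\le K$. The mirror construction gives $o_t$. ∎

## Appendix C: Proof of Theorem 1

First, consider policy (5), and write $\theta_t=\theta(Y_{t+1},\dots,Y_{t+w})$. Suppose that
$$A_t\le\theta_t\le N-K+1-B_t.$$
Then $A_t,B_t\le N$. If R-D is selected in a conflict slot, then $Q_t-R_r\ge\theta_t\ge A_t$. If S-R is selected in a conflict slot, then $Q_t+R_s\le\theta_t+K-1\le N-B_t$. Thus $u_t=o_t=0$ by Lemma 2. In all cases $(R_su_t+R_ro_t)/K\le K$. Equation (3) and Property 1 now give the upper bound.

Next, consider any policy. The variable $Q_{t+1}$ is $\mathcal F_t$-measurable. Given $Y_{t+1},\dots,Y_{t+w}$, the pair $(A_t,B_t)$ is independent of $\mathcal F_t$. Hence
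$$\Pr[Q_{t+1}<A_t\text{ or }Q_{t+1}>N-B_t]\ge\varepsilon(N,w).$$
Let $\mathcal L_t$ be the event that $S^s_{t,h}\le0$ or $S^r_{t,h}\ge0$ for some $h>H$. Hoeffding's inequality and (2) give
$$\Pr[\mathcal L_t]\le Ce^{-cH},\qquad\varepsilon(M,w)\ge\Pr[A>M]\ge ce^{-\alpha M}.\tag{11}$$
We can therefore choose $H\le CN$ with $\Pr[\mathcal L_t]\le\varepsilon(N,w)/2$.

Outside $\mathcal L_t$, the inequality $Q_{t+1}<A_t$ implies $Q_{t+1}+S^s_{t,h}<0$ for some $h\le H$. A slot $i$ without underflow satisfies $Q_{i+1}\le Q_i+X_i^s$. So an underflow must occur in one of the slots $t+1,\dots,t+H$. Together with the mirror statement, this gives
$$\sum_{j=1}^H\mathbb E[U_{t+j}+O_{t+j}]\ge\varepsilon(N,w)/2.$$
Averaging over $t$ and using (3) proves the lower bound. ∎

## Appendix D: Proof of Lemma 3

Fix a policy and a horizon $T$. In both cases of the lemma, $w\le CN$. Define
$$\Gamma^s_t=e^{-\alpha Q_{t+1}}\prod_{j=1}^w\phi_s(Y_{t+j}),\qquad\Gamma^r_t=e^{-\beta(N-Q_{t+1})}\prod_{j=1}^w\phi_r(Y_{t+j}),$$
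and let $Z_t=\ln(\Gamma^r_t/\Gamma^s_t)$. Then $|Z_t|\le CN$. The weighted geometric mean
$$\Psi_t=(\Gamma_t^s)^\lambda(\Gamma_t^r)^{1-\lambda}=\Gamma^s_te^{(1-\lambda)Z_t}=e^{-\gamma N}\prod_{j=1}^w\psi(Y_{t+j})$$
does not depend on the policy, and $\mathbb E[\Psi_t]=e^{-\gamma N}\rho^w$. We show that a constant fraction of this mean is paid as loss.

Call slot $t$ a *break* if $t=1$ or $Q_{t+1}\ne Q_t+X_t^s$. For $k\in\{s,r\}$, put
$$\zeta^k_t=\big[(\alpha+\beta)X^k_t-\xi(Y_t)\big]+\xi(Y_{t+w}),\qquad L_t=e^{-\alpha X^s_t}\,\frac{\phi_s(Y_{t+w})}{\phi_s(Y_t)}.$$
These variables are $\mathcal F_t$-measurable, and $\mathbb E[L_t\mid\mathcal F_{t-1}]=1$. If $t$ is not a break, then
$$Z_t=Z_{t-1}+\zeta^s_t,\qquad\Gamma^s_t=\Gamma^s_{t-1}L_t.\tag{12}$$

*Step 1: Drift under a change of measure.* Let $\tilde{\mathbb E}$ denote expectation under the law $\psi P/\rho$, and let $\eta=\tilde{\mathbb E}[\xi]-\mathbb E[\xi]$. We claim that
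$$(\alpha+\beta)\mu_r+\eta<0<(\alpha+\beta)\mu_s+\eta.\tag{13}$$
If $\xi$ is constant, this is Assumption 2. Otherwise, note that $\psi=\phi_se^{(1-\lambda)\xi}=\phi_re^{-\lambda\xi}$. Hence $\tilde{\mathbb E}[e^{-(1-\lambda)\xi}]=\tilde{\mathbb E}[e^{\lambda\xi}]=1/\rho$. Repeated use of Jensen's inequality gives
$$(1-\lambda)\tilde{\mathbb E}[\xi]>\ln\rho\ge\mathbb E[\ln\psi]\ge-\alpha\mu_s+(1-\lambda)\mathbb E[\xi],$$
$$-\lambda\tilde{\mathbb E}[\xi]>\ln\rho\ge\mathbb E[\ln\psi]\ge\beta\mu_r-\lambda\mathbb E[\xi].$$
These two inequalities give (13).

Under the measure with density $\Psi_t/\mathbb E[\Psi_t]$, the pairs $(\mathbf G_i,Y_i)$ remain independent, and only those with $t<i\le t+w$ change their law. For $i\le t$, the mean of $\zeta_i^k$ is therefore $(\alpha+\beta)\mu_k$ or $(\alpha+\beta)\mu_k+\eta$. By (13) and Assumption 2, there is a constant $\delta>0$ such that these means are at least $2\delta$ for $k=s$ and at most $-2\delta$ for $k=r$.

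Let $\mathcal H_t\in\mathcal F_t$ be the event that, for all $1\le m\le t$,
$$\sum_{i=t-m+1}^t\zeta^s_i\ge\delta m-\Lambda\quad\text{and}\quad\sum_{i=t-m+1}^t\zeta^r_i\le\Lambda-\delta m.$$
Each of these sums splits, as in the definition of $\zeta_i^k$, into two sums of $m$ independent bounded variables. By Hoeffding's inequality, $\mathcal H_t$ fails under the new measure with probability at most $4\sum_{m\ge1}e^{-c(\delta m+\Lambda)^2/m}$. For a large constant $\Lambda$, this is at most $1/2$. Thus
$$\mathbb E[\Psi_t\mathbf 1_{\mathcal H_t}]\ge\tfrac12e^{-\gamma N}\rho^w.\tag{14}$$

*Step 2: Grouping slots by their last break.* Let $\mathcal J_\sigma$ be the set of slots $t\le T$ such that $\mathcal H_t$ holds, $Z_t\le0$, and $\sigma$ is the last break at or before $t$. Let $W_\sigma=\sum_{t\in\mathcal J_\sigma}\Psi_t$.

Suppose that $\mathcal J_\sigma$ is nonempty, with largest element $t^*$. By (12), $\mathcal H_{t^*}$ and $Z_{t^*}\le0$,
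$$Z_t\le\Lambda-\delta(t^*-t),\qquad\sigma\le t\le t^*.\tag{15}$$
Consequently $\sum_{t\in\mathcal J_\sigma}e^{(1-\lambda)Z_t}\le C$ on every sample path. The event $\{t\in\mathcal J_\sigma\}$ belongs to $\mathcal F_t$. By (12) and the martingale property of the products of the $L_i$,
$$\mathbb E[W_\sigma\mid\mathcal F_\sigma]=\Gamma^s_\sigma\,\mathbb E\Big[\prod_{i=\sigma+1}^TL_i\sum_{t\in\mathcal J_\sigma}e^{(1-\lambda)Z_t}\,\Big|\,\mathcal F_\sigma\Big]\le C\,\Gamma^s_\sigma.\tag{16}$$
Taking $t=\sigma$ in (15) also gives $t^*-\sigma\le CN$. Hence
$$W_\sigma\le CNe^{-\gamma N}(\max\psi)^w.\tag{17}$$

*Step 3: Comparison with the risk of underflow.* Let $\pi_\sigma=\Pr[A_\sigma>Q_{\sigma+1}\mid\mathcal F_\sigma]$. We claim that
$$\mathbb E[W_\sigma\mid\mathcal F_\sigma]\le C\pi_\sigma\mathbf 1\{\sigma\text{ is a break}\}.\tag{18}$$
If $\sigma$ is not a break, then $W_\sigma=0$. In general, $A_\sigma\ge A_{\sigma+w}-S^s_{\sigma,w}$, and $A_{\sigma+w}$ is independent of $(\mathcal F_\sigma,S^s_{\sigma,w})$. By (2),
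$$\pi_\sigma\ge c\,\mathbb E\big[\min\{1,e^{-\alpha(Q_{\sigma+1}+S^s_{\sigma,w})}\}\,\big|\,\mathcal F_\sigma\big].\tag{19}$$

In Case 1, the right side of (19) equals $c\min\{1,\Gamma^s_\sigma\}$. Since $\psi\le1$, (17) gives $W_\sigma\le C$. Together with (16), this proves (18).

In Case 2, suppose first that $Q_{\sigma+1}\ge R_rw$. Then the right side of (19) equals $c\Gamma^s_\sigma$, and (16) applies. Otherwise, (19) gives $\pi_\sigma\ge ce^{-\alpha Kw}$. Since $\psi\le e^{\gamma K}$, (17) gives
$$W_\sigma/\pi_\sigma\le CNe^{-\gamma N+(\alpha+\gamma)Kw}.$$
This is bounded, because $(\alpha+\gamma)K\tau_0=\gamma(\alpha+\gamma)/(\alpha+\beta)<\gamma$. So (18) holds in both cases.

*Step 4: Summation.* Consider a break $\sigma>1$. If $U_\sigma+O_\sigma\ge1$, then $\pi_\sigma\le U_\sigma+O_\sigma$. Otherwise, R-D was selected in a conflict slot and $Q_{\sigma+1}=Q_\sigma-R_r$. Then $\pi_\sigma\le\mathbb E[u_\sigma\mid\mathcal F_\sigma]$ by Lemma 2. Summing (18) and using Property 1 of Lemma 2, we obtain
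$$\sum_{t\le T}\mathbb E\big[\Psi_t\mathbf 1_{\mathcal H_t}\mathbf 1\{Z_t\le0\}\big]\le C+C\sum_{t\le T}\mathbb E[U_t+O_t].$$
The mirror argument, which uses the second inequality in $\mathcal H_t$, gives the same bound with $Z_t\ge0$. We add the two bounds, apply (14), divide by $T$ and let $T\to\infty$. By (3), the lemma follows. ∎

## Appendix E: Proof of Theorem 2

First, we prove the lower bound. By (10), every policy, including a clairvoyant one, satisfies $U_t\ge\hat U_t$. Under S-R priority, $\hat O_t$ is independent of $A_t$ and is at most $R_s$. Lemma 2 gives
$$\mathbb E[\hat u_t]\ge\Pr[A>N]\,\mathbb E[\hat O_t]/R_s.$$
Also, $\sum_{t\le T}\hat O_t\ge\sum_{t\le T}X^s_t-N$, and $\mu_s>0$. By (2) and Lemma 2, every policy has loss at least $ce^{-\alpha N}$. Mirror symmetry gives $ce^{-\beta N}$ as well, so the loss is at least $ce^{-\kappa N}$. Case 1 of Lemma 3 supplies the other term whenever that term is the larger one.

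Next, by Theorem 1, it suffices to bound the error probability of $\theta^1$ in (4). For any forecast, definition (6) gives
$$e^{-\alpha\theta^0}\prod_{j=1}^w\phi_s(Y_j)+e^{-\beta(M-\theta^0)}\prod_{j=1}^w\phi_r(Y_j)\le(e^\alpha+1)e^{-\gamma M}\prod_{j=1}^w\psi(Y_j).\tag{20}$$
Let $F_h$ count the conflict slots among $1,\dots,h$. Then $S_h^s-S_h^r=KF_h$, and
$$\sum_{h\ge0}\mathbb E[e^{-\alpha KF_h}]=\sum_{h\ge0}\big(1-p_sp_r+p_sp_re^{-\alpha K}\big)^h\le C.\tag{21}$$
The same holds with $\beta$ in place of $\alpha$. We consider two cases.

(1) Suppose that $d_s+d_r>M$. Then $S^r_h-S^s_{h'}>M$ for some $h$ and $h'$. If $h\le h'$, this implies $A_h>M+KF_h$. If $h'\le h$, it implies $B_{h'}>M+KF_{h'}$. The variable $F_h$ is independent of $(A_h,B_h)$. By (2) and (21), this case has probability at most $Ce^{-\kappa M}$.

(2) Suppose that $d_s+d_r\le M$. Then $d_s\le\theta^1\le M-d_r$, so an error requires a crossing after the window. By (2), its probability given $\mathbf Y$ is at most
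$$e^{-\alpha(\theta^1+S_w^s)}+e^{-\beta(M-\theta^1-S_w^r)}.$$
We have $\min\{\theta^0,M-d_r\}\le\theta^1\le\max\{\theta^0,d_s\}$. So the last display is at most the left side of (20) plus
$$e^{-\alpha M}e^{\alpha(d_r-S^s_w)}+e^{-\beta M}e^{\beta(d_s+S^r_w)}.$$
By independence and (21),
$$\mathbb E[e^{\alpha(d_r-S_w^s)}]\le\sum_{h=0}^w\mathbb E[e^{-\alpha KF_h}]\,\mathbb E[e^{-\alpha(S_w^s-S_h^s)}]\le C.$$
Likewise, $\mathbb E[e^{\beta(d_s+S^r_w)}]\le C$.

The total error probability is thus at most $C(e^{-\gamma M}\rho^w+e^{-\kappa M})$, where $M=N-K+1$. A clairvoyant policy can use any window, so letting $w\to\infty$ gives the clairvoyant upper bound. ∎

## Appendix F: Proof of Theorem 3

*(i)* The lower bound is Case 2 of Lemma 3. For large $N$, the condition $w\le\tau_0N$ implies $Kw\le\min\{\lambda,1-\lambda\}M$. Since $-R_r\le\xi/(\alpha+\beta)\le R_s$, we then have
$$R_rw\le\theta^0\le M-R_sw.$$
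So an error in (4) requires a crossing after the window. By (2), its probability given $\mathbf Y$ is at most the left side of (20). Taking expectations and applying Theorem 1 gives the upper bound. The finitely many remaining pairs $(N,w)$ are absorbed in $C$.

*(ii)* For an integer $q$, define
$$m(q)=\mathbb E\min\big\{\Pr[A>q\mid\mathbf Y],\ \Pr[B\ge M-q\mid\mathbf Y]\big\}.$$
We first show that
$$\sup_qm(q)\le\varepsilon(M,w)\le\sum_{q=-1}^Mm(q).\tag{22}$$
If $\theta\le q$, then $A>q$ is an error. If $\theta>q$, then $B\ge M-q$ is an error. This proves the left inequality. For the right inequality, let $\theta$ be the least $q\ge0$ at which the first conditional probability is at most the second. Then $\theta\le M$. The two conditional error probabilities equal the minimum in $m(q)$ at $q=\theta$ and at $q=\theta-1$, respectively.

We now use the method of types [12, Ch. 11]. Divide the first $O(N)$ slots into a bounded number of blocks, each lying inside or outside the window. A *type class* $\mathcal T$ fixes the empirical law $\nu_i$ of $(\mathbf G,Y)$ on each block $i$, of length $n_i$. There are polynomially many classes, and
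$$\Pr[\mathcal T]=\exp\Big(-\sum_in_i\mathsf D(\nu_i\|P)+O(\ln N)\Big).\tag{23}$$
Suppose that $\mathcal T^s$ and $\mathcal T^r$ have the same $Y$-types on the blocks in the window. By permutation invariance, both conditional probabilities given $\mathbf Y$ are constant on the set of forecasts with these types, and vanish elsewhere. Hence
$$\mathbb E\min\{\Pr[\mathcal T^s\mid\mathbf Y],\Pr[\mathcal T^r\mid\mathbf Y]\}=\min\{\Pr[\mathcal T^s],\Pr[\mathcal T^r]\}.\tag{24}$$
If those $Y$-types differ, the left side is zero.

For the upper bound on the loss, take $M=N-K+1$ and $w=\lceil\tau N\rceil\ge\tau M$. By (11), choose $H=O(N)$ with $(M+2)\Pr[\mathcal L_0]\le\varepsilon(M,w)/2$. For $-1\le q\le M$,
$$m(q)\le\Pr[\mathcal L_0]+\sum_{h,h'\le H}\mathbb E\min\big\{\Pr[-S^s_h>q\mid\mathbf Y],\ \Pr[S^r_{h'}\ge M-q\mid\mathbf Y]\big\}.$$
Cut the slots at $h$, $h'$ and $w$, and decompose the two events into type classes. We use $\min\{\sum_ia_i,\sum_jb_j\}\le\sum_{i,j}\min\{a_i,b_j\}$ for nonnegative numbers. Each pair of classes with a nonzero contribution gives a $\tau$-confusable pair, after dividing time by $M$ and extending by $P$. By (22)–(24),
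$$\varepsilon(M,w)\le N^{O(1)}e^{-M\mathcal E(\tau)}.$$

For the lower bound, take $M=N$, a number $\epsilon>0$, and a $\tau$-confusable pair of cost $E_0$. Multiply time by $(1+\epsilon)N$. Cut the slots at $w$ and at the rounded images of $\tau$, $x_s$, $x_r$ and all step points. On each block, round the prescribed symbol counts to integers, with $O(1)$ error and within the support of $P$. For large $N$, the prescribed $Y$-marginals agree on every block in the window, and there we round the common $Y$-counts first.

This produces classes $\mathcal T^s$ and $\mathcal T^r$ to which (24) applies. Let $h$ and $h'$ be the images of $x_s$ and $x_r$. On $\mathcal T^s$, the sum $-S_h^s$ is a constant, which we call $q+1$. On $\mathcal T^r$, for large $N$,
$$S^r_{h'}\ge(1+\epsilon)N-O(1)-(q+1)\ge N-q.$$
Therefore $\varepsilon(N,w)\ge m(q)\ge e^{-(1+\epsilon)NE_0-o(N)}$. Let $\epsilon\downarrow0$ and $E_0\downarrow\mathcal E(\tau)$. Theorem 1 completes the proof of (ii).

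*(iii)* By mirror symmetry, assume that $\kappa=\alpha$. Let $\nu=e^{-\alpha X^s}P$ and $v_0=-\mathbb E_\nu[X^s]$, so that $\mathsf D(\nu\|P)=\alpha v_0>0$. Under full support, $X^s$ is not a function of $Y$. The chain rule then gives $d_0:=\mathsf D(\nu_Y\|P_Y)<\alpha v_0$.

For small $x_r>0$, put $x_s=(1-x_rR_s)/v_0>x_r$. Define a pair as follows.

- On $[0,x_s)$, let $\nu_v^s=\nu$, and let $\nu^r_v$ have $Y$-marginal $\nu_Y$.
- On $[0,x_r)$, let $\mathbf G=(1,0)$ under $\nu_v^r$. Full support permits this.
- On $[x_r,x_s)$, let $\mathbf G$ have the conditional law $P_{\mathbf G|Y}$ under $\nu_v^r$.
- From $x_s$ on, let both laws equal $P$.

This pair is $\tau$-confusable for every $\tau$. Its two integrals of relative entropy are $\alpha(1-x_rR_s)$ and at most $d_0/v_0+Cx_r$. Both are less than $\alpha$ when $x_r$ is small.

In the construction of (ii), the $Y$-types can now be chosen equal on all blocks, with no cut at $w$. The resulting bound on $\varepsilon(N,w)$ holds for every window that covers these blocks. Shorter windows only increase $\varepsilon(N,w)$. Taking $\epsilon$ small and applying Theorem 1 proves (iii). ∎

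## Appendix G: Proof of Theorem 4

We measure packets in units of $R$ and fix $T$. By finite-horizon dynamic programming, it suffices to show that (9) prescribes an optimal action in every state of every conflict slot $t\le T$. Put
$$\underline z_j=Q_t-1+S^r_{t,j},\qquad\overline z_j=Q_t+1+S^s_{t,j}.$$
Then $\underline z_j+2\le\overline z_j$. Until one of these paths leaves $[0,n]$, every schedule stays between them and incurs no cost. Since $X^s+X^r=2(G_s-G_r)$, condition (9) reads $\underline z_h+\overline z_h\le n$. We consider two cases.

(1) Suppose that one of the paths leaves $[0,n]$ at step $h\le w$. If $t+h>T$, both actions have zero remaining cost, so assume $t+h\le T$. The rule selects S-R if $\underline z_h=-1$. Otherwise $\overline z_h=n+1$, and it selects R-D. By mirror symmetry, it suffices to show that S-R is optimal whenever $\underline z_h=-1$.

Let $\Omega$ be any policy that selects R-D in slot $t$. Let $\Omega'$ select S-R in slot $t$ and simulate $\Omega$. In the following conflict slots, $\Omega'$ selects R-D, until the two queues meet or slot $t+h$ has passed. After that it copies the link choices of $\Omega$.

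Suppose that $\Omega$ selects S-R in a conflict slot among $t+1,\dots,t+h$. At the first such slot the queues meet, and neither policy has incurred a cost. Otherwise, $\Omega$ incurs one unit of underflow in slot $t+h$ and ends at $0$, while $\Omega'$ ends at $1$ with no cost. From then on, $\Omega'$ pays more than $\Omega$ only in a slot where it alone overflows. Such a slot merges the queues, so it occurs at most once. Thus $\Omega'$ is no worse than $\Omega$ on any sample path.

(2) Suppose that neither path leaves $[0,n]$ in the window. Fix the known channel states, and let $b=\sum_{j=1}^w(G_{s,t+j}-G_{r,t+j})$.

Consider a relaxed system that starts slot $t+1$ at an arbitrary $z\in\mathbb Z$. In slots $t+1,\dots,t+w$, it moves without projection and without cost. In each later slot up to $T$, it moves, pays its distance from $[0,n]$, and is projected onto $[0,n]$. The information available to the scheduler is unchanged. Let $V(z)$ be its minimum expected cost. In the present case, the true costs of selecting S-R and R-D are $V(Q_t+1)$ and $V(Q_t-1)$.

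At the end of the window, the position is $z+b$ plus the sum of the choices made in conflict slots. Reverse all choices, and exchange the two links in all slots after the window. Since $p_s=p_r$, this reflection gives
$$V(z)=V(n-2b-z).\tag{25}$$

Next, we use the argument behind the $K$-concavity in [1, Lemma 1]. For $\varphi:\mathbb Z\to\mathbb R$, write $\partial\varphi(z)=\varphi(z+1)-\varphi(z)$. Let $\mathcal C$ be the class of functions with $|\partial\varphi|\le1$ and $\partial\varphi(z)\le\partial\varphi(z+2)$ for all $z$. This class contains $0$ and is closed under shifts and averages. It is also closed under the following two operations.

- The map $\varphi\mapsto\varphi(\Pi z)+\operatorname{dist}(z,[0,n])$ sets the increments to $-1$ for $z<0$ and to $1$ for $z\ge n$. It keeps the other increments.
- The map $\varphi\mapsto\min\{\varphi(z-1),\varphi(z+1)\}$ produces an increment at $z$ that lies in $[\partial\varphi(z-1),\partial\varphi(z+1)]$.

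The backward recursion for $V$ uses only these operations, so $V\in\mathcal C$. It follows that $g(z)=V(z+1)-V(z-1)$ is nondecreasing. By (25), $g(n-2b-z)=-g(z)$. Hence $g(z)\le0$ if $z+b\le n/2$, and $g(z)\ge0$ otherwise. At $z=Q_t$, this is rule (9).

The policy is therefore optimal for every $T$, and (3) shows that it is optimal for Problem 1. ∎

## References

[1] B. Zhou, Y. Cui and M. Tao, "Stochastic throughput optimization for two-hop systems with finite relay buffers," arXiv:1408.3458, 2014.

[2] N. Zlatanov, R. Schober and P. Popovski, "Buffer-aided relaying with adaptive link selection," *IEEE J. Sel. Areas Commun.*, 2013. arXiv:1202.5349.

[3] N. Zlatanov and R. Schober, "Buffer-aided relaying with adaptive link selection: Fixed and mixed rate transmission," *IEEE Trans. Inf. Theory*, 2013. arXiv:1207.4763.

[4] T. Islam, D. S. Michalopoulos, R. Schober and V. Bhargava, "Buffer-aided relaying with outdated CSI," *IEEE Trans. Wireless Commun.*, 2016.

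[5] J. Spencer, M. Sudan and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

[6] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, 2015.

[7] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[8] L. Huang, S. Zhang, M. Chen and X. Liu, "When backpressure meets predictive scheduling," arXiv:1309.1110, 2013.

[9] P. Glasserman and Y. Wang, "Leadtime-inventory trade-offs in assemble-to-order systems," *Oper. Res.*, 1998.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[11] R. Levi, R. O. Roundy, D. B. Shmoys and V. A. Truong, "Approximation algorithms for capacitated stochastic inventory control models," *Oper. Res.*, 2008.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
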